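# Determinant sums and testing total dual integrality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Applegate, Cook and McCormick characterized the total dual integrality of a feasible system $Ax\le b$, with $A$ an integral $m\times n$ matrix, by a Hilbert basis condition together with a condition on subsets of the rows. For fixed $n$ their test involves on the order of $m^n$ objective vectors. We give a characterization of the same systems which has no Hilbert basis condition and involves fewer than $2m^{\lfloor n/2\rfloor}$ objective vectors, each checked by linear programming. It leads to a test whose running time is $\min\{m^{\lfloor n/2\rfloor},1.619^m\}$ times a fixed polynomial in the input size. We also show that the problem is co-W[1]-hard in the dimension, and that under the Exponential Time Hypothesis the exponent cannot be lowered to $o(n)$.

total dual integrality * Hilbert bases * upper bound theorem * parameterized complexity

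## 1. Introduction

A rational system $Ax\le b$ is *totally dual integral* (TDI) if the problem

$$\min\{yb:\ yA=w,\ y\ge 0\} \tag{1}$$

has an integral optimal solution whenever $w$ is integral and the minimum is finite. Such systems underlie many combinatorial min-max theorems (see Edmonds and Giles [9] and Schrijver [18]). Throughout, $A$ is an integral $m\times n$ matrix with rows $a_1,\dots,a_m$. The rows form a *Hilbert basis* if every integral vector in the cone they generate is a nonnegative integral combination of them. Equivalently, $Ax\le0$ is TDI.

Applegate, Cook and McCormick [1] proved that a feasible system is TDI exactly when its rows form a Hilbert basis and each infeasible system obtained by making some inequalities tight has an integral infeasibility certificate of a prescribed form. The second condition is checked by solving (1) for sums of rows, on the order of $m^n$ of them when $n$ is fixed. The first is in general left to the algorithm of Cook, Lovász and Schrijver [5], which calls an integer programming routine repeatedly. For $b=0$ the first condition is the whole problem. The later characterizations of O'Shea and Sebő [16] also contain a Hilbert basis condition, and that of Guenin and Tunçel [11] is for nondegenerate systems. When the dimension varies, recognition is co-NP-complete (Ding, Feng and Zang [6]), even for $b=0$ (Pap [17]).

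We remove the Hilbert basis condition and halve the exponent. For $m\ge n\ge1$ let

$$U(m,n)=\binom{m-n+\lfloor n/2\rfloor}{m-n}+\binom{m-n+\lfloor (n-1)/2\rfloor}{m-n}. \tag{2}$$

This is McMullen's upper bound [15] on the number of vertices of an $n$-dimensional polytope with $m$ facets. In Section 2 we show that a suitably perturbed TDI system obeys this bound even when each vertex is weighted by its determinant, and we derive a characterization that uses fewer than $U(m,n)$ objective vectors. Section 3 turns the characterization into a test. Section 4 shows that, under the Exponential Time Hypothesis, an exponent linear in $n$ cannot be avoided for either of the two conditions of [1].

## 2. Determinant sums

Call a system *reduced* if its matrix has full column rank and its right-hand side is positive. Every feasible system $Ax\le b$ gives rise to a reduced one, as follows. Let $E$ index the inequalities that are tight for all solutions, and let $x_0$ be a rational solution satisfying all the others strictly. Let $S$ be the span of all rows and $S_0$ the span of the rows in $E$. Choose a linear map $\pi:S\to\mathbb R^d$ with kernel $S_0$ that maps $S\cap\mathbb Z^n$ onto $\mathbb Z^d$. The *reduction* of $Ax\le b$ is the system

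$$\pi(a_i)x\le b_i-a_ix_0\qquad(i\notin E) \tag{3}$$

in $d$ variables. For a full-dimensional pointed polyhedron we may take $\pi$ to be the identity, so that (3) is just a translation.

Until the statement of Theorem 1, let $Ax\le b$ itself be reduced, with $n\ge1$. Let $C$ be the cone generated by the rows, and for $w\in C$ let $\varphi(w)$ be the value of (1). Perturb $b$ to the vector $c$ given by

$$c_i=b_i-\varepsilon+\varepsilon^{i+1}\qquad(i=1,\dots,m). \tag{4}$$

If $B$ indexes a nonsingular $n\times n$ submatrix $A_B$ and $j\notin B$, then $c_j-a_jA_B^{-1}c_B$ is a polynomial in $\varepsilon$ with coefficient $1$ at $\varepsilon^{j+1}$. Fix a rational $\varepsilon>0$ smaller than every $b_i$ and every positive root of these polynomials. Then $Q=\{x:Ax\le c\}$ is nonempty and pointed, and exactly $n$ inequalities are tight at each vertex. Let $\mathcal B$ be the family of these $n$-element index sets, and let $x_B$ be the vertex belonging to $B\in\mathcal B$. The family $\mathcal B$ does not change if $\varepsilon$ is decreased.

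Let $w\in C$. By complementary slackness, (1) with $c$ in place of $b$ has a unique optimal solution $y(w)$. The vertex $x_B$ maximizes $wx$ over $Q$ if and only if $wA_B^{-1}\ge0$, which holds if and only if $B$ contains the support of $y(w)$. Since $y(w)$ remains optimal as $\varepsilon$ decreases to $0$, it is optimal for (1), and among the optimal solutions of (1) it has the largest sum of components. We call this sum the *height* $h(w)$. For $w\in C$,

$$\varphi(w+a_i)=\varphi(w)+b_i\quad\Longrightarrow\quad h(w+a_i)\ge h(w)+1, \tag{5}$$

because adding the $i$-th unit vector $e_i$ to $y(w)$ then gives an optimal solution for $w+a_i$. For each real $s\ge0$, the set $X_s$ of integral vectors in $C$ of height at most $s$ is finite.

The *determinant sum* of the system is
$$\delta=\sum_{B\in\mathcal B}|\det A_B|.$$
Its *test vectors* are the nonzero integral vectors $\lambda A_B$ with $B\in\mathcal B$ and $0\le\lambda_i<1$ for all $i$. Each $B$ contributes $|\det A_B|-1$ of them, so there are fewer than $\delta$. A system with no variables is given determinant sum $0$ and no test vectors.

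**Theorem 1.** *Let $A$ be an integral matrix with $m$ rows and rank $r\ge1$, and let $b$ be a rational vector for which $Ax\le b$ is feasible. The system is TDI if and only if*

(i) *every integral vector in $S_0$ is an integral linear combination of the rows in $E$,*

(ii) *the reduction has determinant sum at most $U(m,r)$, and*

(iii) *for each test vector $w$ of the reduction, problem (1) for the reduction has an optimal solution with some component at least $1$.*

Condition (i) places no sign restriction on the coefficients, and it is vacuous for full-dimensional polyhedra. The solution in (iii) need not be integral. The substance of the theorem is the necessity of (ii), which keeps the list in (iii) short.

Several ingredients are borrowed. Examining the integral points of parallelepipeds is the standard way to compute Hilbert bases. Within each normal cone, $\mathcal B$ is a bottom triangulation in the sense of Bruns, Sieg and Söger [2], who use such triangulations to minimize the determinant sum. Maximizing the sum of the multipliers is a device of Cook, Fonlupt and Schrijver [4]. Our count uses half-open decompositions as in Köppe and Verdoolaege [14], and follows the proofs of the upper bound theorem by McMullen [15], Stanley [19], and Kind and Kleinschmidt [13].

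The closest relative of (ii) is due to Huneke and Watanabe [12, Theorem 5.1]. They bound by $U(m,n)$ the multiplicity of a Gorenstein $F$-pure local ring of dimension $n$ and embedding dimension $m$. For bounded polyhedra, (ii) is the polyhedral form of that bound. Their general bound for $F$-rational rings, which applies to pointed cones, is $\binom{m-1}{n-1}$. The proof below uses only linear algebra and treats bounded and unbounded polyhedra alike.

We need two lemmas on a reduced system with $n\ge1$. Call $\xi\in\mathbb R^n$ *generic* if $\xi A_B^{-1}$ has no zero component for any $B\in\mathcal B$. For such $\xi$, let $\Pi_\xi(B)$ consist of the integral vectors $\lambda A_B$ with
$$0\le\lambda_i<1\ \text{ if }(\xi A_B^{-1})_i>0,\qquad 0<\lambda_i\le1\ \text{ if }(\xi A_B^{-1})_i<0 .$$
This set has $|\det A_B|$ members, and the height of $\lambda A_B$ is $\sum_i\lambda_i$. Let $N_\xi(s)$ be the number of pairs $(B,w)$ with $B\in\mathcal B$, $w\in\Pi_\xi(B)$ and $h(w)\le s$.

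**Lemma 2.** *If the reduced system $Ax\le b$ is TDI and $\xi\in C$ is generic, then for all $s\ge0$,*
$$N_\xi(s)\le\binom{m-n+\lfloor s\rfloor}{m-n}.$$

**Proof.** Let $v\in C$ be integral. Since $v+t\xi\in C$ for $t>0$ and $\xi$ is generic, some $B\in\mathcal B$ satisfies $(v+t\xi)A_B^{-1}>0$ for all small $t>0$. Then $x_B$ is the only maximizer of $(v+t\xi)x$ over $Q$. Thus $B=B(v)$ is unique, and $x_{B(v)}$ is the unique maximizer of $\xi x$ among the vertices that maximize $vx$. We can write uniquely

$$v=w+\alpha A, \tag{6}$$

where $w\in\Pi_\xi(B(v))$ and $\alpha\in\mathbb Z_+^m$ is supported on $B(v)$. Conversely, if $w\in\Pi_\xi(B)$ and $\alpha\in\mathbb Z_+^m$ is supported on $B$, then $B(w+\alpha A)=B$. Hence $N_\xi(s)$ is the number of $v\in X_s$ for which $\alpha=0$ in (6).

Put $\psi(w)=y(w)c$. For $w\in C$ and $\beta\in\mathbb Z^m_+$ define
$$D(w,\beta)=\varphi(w)+\beta b-\varphi(w+\beta A),\qquad D'(w,\beta)=\psi(w)+\beta c-\psi(w+\beta A).$$
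Both are nonnegative. We have $D(w,\beta+\beta')=D(w,\beta)+D(w+\beta A,\beta')$, and likewise for $D'$. Moreover, $D'(w,\beta)=0$ if and only if $y(w+\beta A)=y(w)+\beta$, and in that case $D(w,\beta)=0$ too.

Let $Y$ be the real vector space with a basis of symbols $[w]$, $w\in X_s$. For a real parameter $q\ge0$, with the convention $0^0=1$, define linear maps $M^\beta:Y\to Y$ by

$$M^\beta[w]=\begin{cases}q^{D'(w,\beta)}\,[w+\beta A]&\text{if }D(w,\beta)=0\text{ and }h(w+\beta A)\le s,\\ 0&\text{otherwise.}\end{cases} \tag{7}$$

If $D(w,\beta+\beta')=0$, then by (5) the height increases at each step as the rows are added to $w$ one at a time, in any order. Together with the additivity of $D$ and $D'$, this gives $M^{\beta'}M^\beta=M^{\beta+\beta'}$. So the maps $M_i=M^{e_i}$ commute, and $M^\beta=\prod_iM_i^{\beta_i}$.

For $x\in\mathbb R^n$ put $\theta_x=\sum_j(a_jx)M_j$. For $i\in B\in\mathcal B$, let $\theta_{B,i}$ be the map $\theta_x$ where $x$ is the column of $A_B^{-1}$ indexed by $i$. Then

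$$\theta_{B,i}=M_i+(\text{a linear combination of the }M_j\text{ with }j\notin B), \tag{8}$$

and for each fixed $B$ these $n$ maps span all the $\theta_x$. For $v\in X_s$, written as in (6) with $B=B(v)$, set
$$g_v=\Big(\prod_{i\in B}\theta_{B,i}^{\alpha_i}\Big)[w].$$

We claim that the $g_v$ form a basis of $Y$ when $q=0$. Expand $g_v$ by (8). One term is $M^\alpha[w]$, which equals $[v]$ since $y(v)=y(w)+\alpha$. Any other nonzero term is a multiple of some $M^\beta[w]=[u]$, where $y(u)=y(w)+\beta$ and $\beta_j>0$ for some $j\notin B$. Then $B(u)$ contains both $j$ and the support of $y(w)$. So $x_{B(u)}$ maximizes $wx$ and differs from $x_B=x_{B(w)}$, whence $\xi x_{B(u)}<\xi x_{B(v)}$. If $X_s$ is ordered by the values $\xi x_{B(v)}$, the matrix of the $g_v$ is therefore triangular with unit diagonal. This proves the claim.

The entries of this matrix are continuous in $q\ge0$. We may therefore fix $q>0$ for which the $g_v$ still form a basis. Let $J$ be the sum of the images of all the $\theta_x$. We estimate $\dim Y/J$ in two ways.

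Let $v\in X_s$ and $i\in B=B(v)$. If $h(v)+1\le s$, then $\theta_{B,i}g_v=g_{v+a_i}$. Otherwise $\theta_{B,i}g_v=0$, because $h(v)=h(w)+\sum_j\alpha_j$ and each $M_j$ raises heights by at least $1$. Hence $J$ lies in the span of those $g_v$ for which $\alpha\ne0$, and
$$\dim Y/J\ge N_\xi(s).$$

Now we use total dual integrality. For each $v\in X_s$, problem (1) has an integral optimal solution $\beta$, and $\sum_j\beta_j\le h(v)\le s$. Since $q>0$, (7) shows that $M^\beta[0]$ is a nonzero multiple of $[v]$. Thus $Y$ is spanned by the images of $[0]$ under monomials of degree at most $\lfloor s\rfloor$ in $M_1,\dots,M_m$. By commutativity these maps act on $Y/J$. There, by (8) for any one $B$, each of them is a linear combination of the $m-n$ maps $M_j$ with $j\notin B$. So $\dim Y/J$ is at most the number of monomials of degree at most $\lfloor s\rfloor$ in $m-n$ variables, which is the stated bound. □

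The second lemma removes the assumption that $\xi\in C$.

**Lemma 3.** *For a reduced system and any generic $\xi'$, there is a generic $\xi\in C$ such that $N_{\xi'}(s)\le N_\xi(s)$ for all $s\ge0$.*

**Proof.** The cone $C$ is full-dimensional. Choose a generic $\xi\in C$ that, if $n\ge2$, lies in no subspace spanned by $\xi'$ and $n-2$ rows of $A$. Then for each $\eta$ on the segment from $\xi'$ to $\xi$ and each $B\in\mathcal B$, the vector $\eta A_B^{-1}$ has at most one zero component. Only finitely many points of the segment are not generic. It suffices to show that the count does not decrease as we pass such a point $\eta$ on the way to $\xi$.

The set $\Pi(B)$ changes at $\eta$ only if $(\eta A_B^{-1})_i=0$ for some $i\in B$. Put $T=B\setminus\{i\}$. Then $\eta$ is a combination of the rows in $T$ with all coefficients nonzero. Let $Z$ be the set of integral vectors $\lambda A_T$, where $\lambda_l\in[0,1)$ if the coefficient of $a_l$ is positive and $\lambda_l\in(0,1]$ if it is negative. This set depends only on $T$ and $\eta$. There are two cases.

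(a) If $(\xi A_B^{-1})_i>0$, the members $u+a_i$ of $\Pi(B)$, for $u\in Z$, are replaced by the vectors $u$. Their heights fall from $h(u)+1$ to $h(u)$.

(b) If $(\xi A_B^{-1})_i<0$, the opposite replacement takes place, and the heights rise from $h(u)$ to $h(u)+1$.

The other members of $\Pi(B)$ are unaffected. Case (a) cannot decrease the count.

In case (b), define $\bar x$ by $A_T\bar x=0$ and $a_i\bar x=-1$. This is the direction of an edge of $Q$ leaving $x_B$, and $\xi\bar x>0$. Since $\xi\in C$, the function $\xi x$ is bounded above on $Q$. So the edge ends at a vertex $x_{B'}$, where $B'=T\cup\{j\}$ and $a_j\bar x>0$. From $\xi\bar x=(\xi A_{B'}^{-1})_j\,a_j\bar x$ we see that $B'$ falls under case (a), with the same $T$ and $Z$. The changes at $B$ and $B'$ cancel. Finally, $B'$ and $\eta$ determine $T$, and hence $B$, so different sets $B$ are paired with different sets $B'$. □

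**Proof of Theorem 1.** Suppose first that $Ax\le b$ is reduced, so that $r=n$ and $E=\emptyset$.

Let the system be TDI. Then (iii) holds, since an integral solution of (1) for $w\ne0$ is nonzero. To prove (ii), take any generic $\xi$. There are $\delta$ pairs $(B,w)$ with $w\in\Pi_\xi(B)$. The map $w\mapsto\sum_{i\in B}a_i-w$ is a bijection from $\Pi_\xi(B)$ to $\Pi_{-\xi}(B)$ that turns height $t$ into height $n-t$. Applying it to the pairs of height greater than $n/2$, we get
$$\delta=N_\xi(n/2)+N_{-\xi}(s)$$
for $s$ slightly smaller than $n/2$. Here $\lfloor s\rfloor=\lfloor(n-1)/2\rfloor$, so Lemmas 2 and 3 give $\delta\le U(m,n)$.

Conversely, suppose that (iii) holds and the system is not TDI. Among the integral $w\in C$ for which (1) has no integral optimal solution, take one of least height. Then $w\neq0$, and either $y(w)$ has a component at least $1$ or $w$ is a test vector. In both cases (1) has an optimal solution $y$ with some $y_i\ge1$. Hence $w'=w-a_i$ lies in $C$ and $\varphi(w)=\varphi(w')+b_i$. By (5), $h(w')<h(w)$, so there is an integral optimal solution for $w'$. Adding $e_i$ gives one for $w$, a contradiction.

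Now consider an arbitrary feasible system. We show that it is TDI if and only if (i) holds and its reduction is TDI. (A reduction with no variables is TDI.) Replacing $b$ by $b-Ax_0$ changes the objective of (1) by a constant, so we may assume $x_0=0$. Then $b_i=0$ for $i\in E$, and $b_i>0$ otherwise.

If $A_Ex\le0$, then small positive multiples of $x$ solve the system, and so $A_Ex=0$. By Farkas' lemma, $\eta A_E=0$ for some integral vector $\eta$ with all components positive. Multiples of $\eta$ can be added to $y_E$ at no cost, so the sign constraints on $y_E$ in (1) may be dropped, for real and integral solutions alike. For $w\in S$, deleting $y_E$ therefore maps the feasible solutions of (1) onto the feasible solutions of the corresponding problem for (3) and $\pi(w)$, and it preserves costs.

If the system is TDI, then so is (3), since $\pi$ maps $S\cap\mathbb Z^n$ onto $\mathbb Z^d$. Also (i) holds, since for $w\in S_0$ all optimal solutions are supported on $E$. Conversely, let $w\in S$ be integral and let $y'$ be an integral optimal solution for (3) and $\pi(w)$. Then $w-\sum_{i\notin E}y'_ia_i$ is an integral vector in $S_0$. By (i), $y'$ extends to an integral optimal solution for $w$.

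Finally, the reduction has $m'=m-|E|$ rows and $d=r-\dim S_0$ variables, so $d\le r$ and $m'-d\le m-r$. By (2), $U(m',d)\le U(m,r)$ when $d\ge1$. The theorem now follows from the reduced case. □

## 3. A test for total dual integrality

The conditions of Theorem 1 can be checked in the order in which they are stated, with no integer programming. Let $L$ denote the binary size of the input.

**Theorem 4.** *Given a feasible system $Ax\le b$ of $m$ inequalities, with $A$ integral of rank $r\ge1$ and $b$ rational, one can decide whether it is TDI in time $U(m,r)\,L^{O(1)}$, where the exponent of $L$ is an absolute constant. The same bound holds for deciding whether the rows of $A$ form a Hilbert basis. Moreover,*
$$U(m,r)\le2\min\{m^{\lfloor r/2\rfloor},\ m^{m-r},\ 1.619^m\}.$$

**Proof.** Linear programming and Hermite normal forms give $E$, $x_0$ and $\pi$, and decide (i), in polynomial time (see [18]). If (i) fails or $d=0$ we are done. Otherwise we work with the reduction. The polynomials that restrict $\varepsilon$ in (4) have rational coefficients of polynomially bounded size. Cauchy's bound on roots therefore supplies a suitable $\varepsilon$ of polynomial size, without our having to list them.

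Find a vertex of $Q$, and search the graph of vertices and bounded edges of $Q$ by pivoting. This graph is connected. Since $Q$ is nondegenerate, each vertex has at most $d$ neighbours, and they are found by ratio tests. Keep the sum of $|\det A_B|$ over the vertices found, and reject as soon as it exceeds $U(m,r)$. This decides (ii) after at most $U(m,r)+1$ vertices.

Suppose (ii) holds. For each $B\in\mathcal B$, the Hermite normal form of $A_B$ lists representatives of $\mathbb Z^d$ modulo the row lattice of $A_B$. Taking the fractional parts of their coordinates in the basis $A_B$ gives the test vectors. For each test vector, solve (1) and then maximize each $y_i$ over the optimal solutions. This decides (iii) with at most $(m+1)U(m,r)$ linear programs of polynomial size. The case $b=0$ is the Hilbert basis test.

Each term of $U(m,r)$ has the form $\binom{m-r+j}{j}$ with $2j\le r$. It is therefore at most $m^{\lfloor r/2\rfloor}$, at most $m^{m-r}$, and at most $\binom{m-j}{j}$. The sum of the last expression over all $j$ is the Fibonacci number $F_{m+1}$, which is at most $1.619^m$. □

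One algorithm thus covers both fixed rank [5] and fixed $m-r$. Polynomial tests for Hilbert bases in the latter case are due to Dueck, Hoşten and Sturmfels [8] and to Eisenbrand, Sebő and Shmonin [10].

For comparison, Theorem 2 of [1] asks for a Hilbert basis test and for an integral optimum of (1) at each sum of at most $n$ distinct rows. (In general that bound should read $n+1$. The system $2x\le0$, $-3x\le1$ passes the test as printed, but has no integral optimum for $w=1$.)

**Example 1.** The largest feedback set system treated in [1] has $22$ inequalities in $10$ variables. It has $1\,744\,436$ sets of at most $10$ rows. Theorem 1 needs fewer than $U(22,10)=8008$ objective vectors.

**Example 2.** The system $x_1+jx_2\le1$ $(j=0,\dots,k)$ is TDI and has determinant sum $k$. Taking $p$ copies in disjoint variables gives a TDI system with $n=2p$, $m=p(k+1)$ and $\delta=k^p$. So in each fixed even dimension the bound in (ii) has the right order in $m$. It is attained exactly, for every $n\ge2$, by the $n+2$ inequalities defining a product of standard simplices of dimensions $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$.

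## 4. Cliques

It is natural to ask whether the dimension can be taken out of the exponent in Theorem 4 altogether. The co-NP-completeness results [6,17] do not exclude a running time $F(n)L^{O(1)}$. We give a reduction from the clique problem in which the dimension depends only on the size of the clique.

**Theorem 5.** *Given a simple graph $G$ on $\nu$ nodes and an integer $k$ with $2\le k\le\nu$, one can construct in polynomial time a set $H\subseteq\mathbb Z^{10k+1}$ and a vector $z\in\mathbb Z^{10k+1}$, with entries of absolute value $O(\nu^2)$, such that $H\cup\{z\}$ is a Hilbert basis and the following are equivalent:*

(a) *$G$ has no clique of size $k$;*

(b) *$H$ is a Hilbert basis;*

(c) *the system $ax\le0$ $(a\in H)$, $zx\le1$ is TDI.*

We first encode the choice of a node in three coordinates. Let $p_t=(1,\,t,\,t(t-1)/2)$ for $t=0,\dots,2\nu$. These points are the vertices of a polygon. Let $R$ be the set of its integral points, so that $|R|=O(\nu^3)$. Call $p_1,p_3,\dots,p_{2\nu-1}$ *special* and identify them with the nodes of $G$. The other points of $R$ are *ordinary*.

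**Lemma 6.** *Suppose that $x=\sum_{p\in R}\rho_pp$ is integral, where $\rho\ge0$. Then $x=\sum_{p\in R}\mu_pp$ for some integral $\mu\ge0$ with $\mu_p\le\rho_p$ for every special $p$.*

**Proof.** The polygon is the union of the convex hull of $p_0,p_2,\dots,p_{2\nu}$ and the triangles $p_{t-1}p_tp_{t+1}$ with $t$ odd. The first piece contains no special point. Like every lattice polygon, it can be divided into lattice triangles of determinant $\pm1$. So if $x$ lies in the cone over this piece, it is a nonnegative integral combination of ordinary points.

Otherwise $x$ lies in the cone generated by $p_{t-1},p_t,p_{t+1}$ for some odd $t$. These vectors have determinant $1$, so the coefficients $\mu$ of $x$ with respect to them are integers. The integral linear form
$$\ell(x)=(1-t^2)x_1+(2t-1)x_2-2x_3$$
satisfies $\ell(p_u)=1-(u-t)^2$. Its maximum over the polygon is $1$, attained only at $p_t$, so $\ell\le0$ on the rest of $R$. Hence $\mu_{p_t}=\ell(x)\le\rho_{p_t}$. □

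Place copies $V_1,\dots,V_{2k}$ of $R$ in $2k$ disjoint blocks of three coordinates, and let $V$ be their union. Define a bipartite graph $\Gamma$ with left side $V_1\cup\dots\cup V_k$ and right side $V_{k+1}\cup\dots\cup V_{2k}$. For $1\le i,j\le k$, join $u\in V_i$ to $v\in V_{k+j}$ unless both are special and one of the following holds:

- $i=j$, and $u$ and $v$ represent the same node of $G$;
- $i\ne j$, and $u$ and $v$ represent adjacent nodes of $G$.

Each ordinary vector is thus joined to the whole opposite side. A *transversal* is a set consisting of one vector from each of $V_1,\dots,V_{2k}$. By construction, $G$ has a clique of size $k$ if and only if some transversal contains no edge of $\Gamma$.

Add $4k+1$ further coordinates, with unit vectors $z,z',f_1,\dots,f_{4k-1}$, and put
$$f_{4k}=2z+2z'-f_1-\dots-f_{4k-1}.$$
Write $V_{2k+i}=V_i$ for $i=1,\dots,2k$. The set $H$ consists of the vectors

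$$z',\qquad v\ \ (v\in V),\qquad z+u+v\ \ (uv\text{ an edge of }\Gamma),\qquad f_j+v\ \ (1\le j\le4k,\ v\in V_j). \tag{9}$$

A *representation* of $w$ is an expression of $w$ as a nonnegative combination of $H\cup\{z\}$. Its *cost* $\zeta$ is the weight on the vector $z$, which is the objective of (1) for the system in (c). We write $\gamma$ for the weight on $z'$, $\beta$ for the total weight on the vectors $z+u+v$, and $\lambda_j$ for the total weight on the vectors $f_j+v$. The coordinates of $w$ along $f_j$ (for $j<4k$), $z'$ and $z$ are then, respectively,

$$\lambda_j-\lambda_{4k},\qquad\gamma+2\lambda_{4k},\qquad\beta+\zeta+2\lambda_{4k}. \tag{10}$$

**Lemma 7.** *If an integral vector $w$ has a representation of cost $\zeta$ in which some $\lambda_j$ is zero, then it has an integral representation of cost at most $\zeta$.*

**Proof.** By (10), all the $\lambda_j$ are integers, and so are $\gamma$ and $\beta+\zeta$. For $v\in V$, let $\rho_v$ be the total weight of the members of (9) in which $v$ occurs. Applying Lemma 6 in each block, we get integers $\mu_v\ge0$ with $\sum\mu_vv=\sum\rho_vv$ and with $\mu_v\le\rho_v$ for special $v$. The first coordinate of block $i$ shows that $\rho$ and $\mu$ have the same sum $d_i$ over $V_i$. Put $\kappa_i=d_i-\lambda_i-\lambda_{2k+i}$.

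Regard the weights on the vectors $z+u+v$ as weights on the edges of $\Gamma$, and call the total weight of the edges at $v$ its *load*. The load of $v$ is at most $\rho_v$, and the total load of $V_i$ is at most $\kappa_i$. Within $V_i$, the total amount by which loads exceed $\mu$ is at most
$$\sum_{v\in V_i}\max\{\rho_v-\mu_v,0\}=\sum_{v\in V_i}\max\{\mu_v-\rho_v,0\}.$$
Only ordinary vectors contribute to the right-hand sum, and each of them can take its contribution as additional load without exceeding $\mu_v$. Since they are joined to the whole opposite side, we can move the excess onto them without changing any load outside $V_i$. After doing this for each $i$, we have edge weights of total $\beta$, with load at most $\mu_v$ at each $v$ and at most $\kappa_i$ on each $V_i$.

These are the constraints of a network flow problem with integral capacities. Flow passes from a source to a left class $V_i$, then to one of its vectors, along an edge of $\Gamma$, and through a right class to a sink. Hence there are integral edge weights of total $\lceil\beta\rceil$ obeying the same bounds. Note that $\lceil\beta\rceil\le\beta+\zeta$, since $\beta+\zeta$ is an integer.

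Take the corresponding vectors $z+u+v$, together with $\gamma$ copies of $z'$ and $\beta+\zeta-\lceil\beta\rceil$ copies of $z$. From a supply of $\mu_v$ copies of each $v$, the chosen edges leave at least $\lambda_i+\lambda_{2k+i}$ vectors unused in $V_i$. Combine $\lambda_i$ of these with $f_i$ and $\lambda_{2k+i}$ of them with $f_{2k+i}$, and take the rest singly. This is an integral representation of $w$ of cost at most $\zeta$. □

**Proof of Theorem 5.** We have $|H|=O(k^2\nu^6)$, and the construction takes polynomial time. Choose any $v_j\in V_j$ for $j=1,\dots,4k$. These vectors form two transversals, $T_1=\{v_1,\dots,v_{2k}\}$ and $T_2=\{v_{2k+1},\dots,v_{4k}\}$, and

$$\sum_{j=1}^{4k}(f_j+v_j)=\Big(z+z'+\sum_{v\in T_1}v\Big)+\Big(z+z'+\sum_{v\in T_2}v\Big). \tag{11}$$

Let $w$ be an integral vector in the cone generated by $H\cup\{z\}$, and take a representation minimizing $\lambda_{4k}$. If all the $\lambda_j$ were positive, we could choose each $v_j$ so that $f_j+v_j$ has positive weight. Using (11), we could then shift a little weight from these vectors to $z$, $z'$ and members of $V$, which would lower $\lambda_{4k}$. So some $\lambda_j$ is zero, and Lemma 7 gives an integral representation. Thus $H\cup\{z\}$ is a Hilbert basis.

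Suppose (a) holds. Then every transversal contains an edge of $\Gamma$. Each bracket in (11) is therefore a sum of vectors of the first three kinds in (9), and the shift can be made without changing the cost. So a representation that minimizes the cost, and subject to this minimizes $\lambda_{4k}$, has some $\lambda_j=0$. Lemma 7 gives an integral representation of minimum cost, which proves (c).

Condition (c) implies (b), since every vector in the cone generated by $H$ has minimum cost $0$.

Finally, suppose (a) fails, and let $T$ be a transversal containing no edge. By (11) with $T_1=T_2=T$, the integral vector $w=z+z'+\sum_{v\in T}v$ lies in the cone generated by $H$. In an integral representation of $w$ of cost $0$, (10) would give $\beta+2\lambda_{4k}=1$. So $\beta=1$, and some vector $z+u+v$ is used. But each block of $w$ has first coordinate $1$, so only members of $T$ can occur in the representation. Then $uv$ is an edge within $T$, a contradiction. Hence (b) fails. □

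Deciding whether a graph on $\nu$ nodes has a clique of size $k$ is W[1]-hard with parameter $k$ (Downey and Fellows [7]). Unless the Exponential Time Hypothesis fails, it cannot be done in time $F(k)\nu^{o(k)}$ for any computable function $F$ (Chen, Huang, Kanj and Xia [3]). Since $n=10k+1$ in Theorem 5, we obtain the following.

**Corollary 8.** *The following problems are co-W[1]-hard with parameter $n$, even when the input is written in unary:*

(i) *deciding whether the rows of an integral matrix $A$ form a Hilbert basis;*

(ii) *deciding whether $Ax\le b$ is TDI, given that the rows of $A$ form a Hilbert basis and $b$ is a 0–1 vector.*

*Unless the Exponential Time Hypothesis fails, neither can be solved in time $F(n)L^{o(n)}$ for any computable function $F$.* □

Each of the two conditions in the characterization of [1] is therefore hard on its own. Under the Exponential Time Hypothesis, the exponent $\lfloor r/2\rfloor$ in Theorem 4 is optimal up to a constant factor. We do not know whether the factor $1/2$ can be lowered.
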